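# Price Tests Select the Equilibrium: Learning from Sales Alone in Games with Reference Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for gradient learning in price competition with reference effects assume that each firm is told the derivative of its revenue. This work studies firms that observe only their own noisy revenue and estimate the derivative by independent price tests, which consumers remember. We allow logit, nested logit and independent probit demand, and any mixture of loss-averse, loss-neutral and gain-seeking consumers. Prices converge almost surely to a unique limit, with mean squared error $\widetilde{\mathcal O}(t^{-1/2})$. The limit does not depend on initial conditions, but it does depend on the shape of the tests, even though their size vanishes.

Without gain-seeking products, randomized trials that ignore carryover select an exact stationary Nash equilibrium. Trials that account for carryover can instead push prices above the Bertrand level, and firms that choose their tests always use this opportunity. If gains and losses are weighted differently enough, a symmetric logit duopoly earns almost the cartel revenue as the outside option weakens, and $n\ge3$ firms price like $n-1$ Bertrand competitors. Finally, we characterize the trials that exclude such outcomes for every monotone consumer memory. With linear weights, only Gaussian trials do.

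*Key words:* last-iterate convergence, price competition, reference effect, price experiments, algorithmic collusion

## 1 Introduction

Consumers judge a price against the prices they remember. Guo et al. (2025) ask whether such a market settles when firms with multinomial logit (MNL) demand learn by gradient ascent. Their answer has three cases. With loss-neutral consumers, prices converge to the unique stationary Nash equilibrium (SNE). With loss-averse consumers, there is a continuum of SNEs, and a modified algorithm reaches an approximate one. With gain-seeking consumers, no SNE exists.

Their algorithms use a first-order oracle. Implementing it requires the sensitivity parameters, which their Appendix A proposes to estimate through cooperation among the firms. A firm acting alone must instead vary its price and watch its sales. Its tests then enter consumers' memory. The resulting reference effect has the same order as the signal being measured, so making the tests smaller does not remove it.

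We determine where prices go in this setting. Our contributions are as follows.

1. *Convergence.* We prove global last-iterate convergence with no oracle, no knowledge of demand and no coordination (Theorem 1). The theorem covers all three cases above, heterogeneous and nonlinear memory, and demand beyond MNL. A firm's tests affect the limit through one explicit number.
2. *Equilibrium selection.* In the model of Guo et al., we find all limits that randomized trials can produce (Theorem 2) and show that the simplest trials have no regret (Theorem 3). We also find the sharp bound for serially dependent tests (Theorem 4). In both families, prices above the Bertrand level are possible exactly when gains and losses are weighted differently.
3. *Choice of tests.* When logit firms choose their tests, every pure equilibrium is supracompetitive. In symmetric markets the equilibrium is unique, and it can remove one competitor's worth of competition (Theorem 5). No firm observes a rival, threatens a punishment or correlates its tests with anyone.
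4. *Managerial and regulatory insight.* A trial guards against this outcome for every monotone memory rule if and only if its weights are the score of its price distribution (Theorem 6). No A/B trial has this property.

## 2 Related Literature

**Learning with reference effects.** Golrezaei et al. (2020) analyze mirror descent in a linear duopoly. Guo et al. (2025), the closest work, treat the logit oligopoly. Both use first-order feedback. Theorem 7 of Guo et al. allows uniformly small oracle errors and yields a neighborhood of equilibrium, whereas the errors here are not small even in expectation. Their loss-neutral rate $\widetilde{\mathcal O}(t^{-2})$ is faster than ours but requires exact derivatives. For a monopolist, den Boer and Keskin (2022) design experiments that respect reference effects.

**Experimentation in competition.** Bandit gradient methods converge to Nash equilibrium in static, strongly monotone games (Bravo et al. 2018). Correlated experiments can raise prices (Hansen et al. 2021). Light and Wang (2026) identify the resulting limit as a conjectural variations equilibrium, under stability conditions on a memoryless demand. They also show that independent experiments lead to Nash equilibrium at rate $\widetilde{\mathcal O}(t^{-1/2})$. We obtain the same exponent and show that independence no longer ensures competitive prices once consumers have memory.

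Berman and Heller (2021) let firms choose a bias in their elasticity estimates and show that they prefer to underestimate. Our game in Section 6 is an instance of theirs, and the direction of the effect is their insight. We derive the bias from properly randomized experiments and solve the game for logit demand.

**Experiments with carryover.** Our trials use the policy-gradient estimator of Baxter and Bartlett (2001) and Farias et al. (2022), in the truncated form of Johari et al. (2026). Wu et al. (2024) show that two-price switchbacks are biased when buyers look ahead. These works concern estimation by a single experimenter.

**Techniques.** Our maximum-norm argument follows the approach of Tsitsiklis (1994), with a dominant-diagonal condition in the spirit of Milgrom and Roberts (1990). We also use the zero-bias transformation of Goldstein and Reinert (1997). Characterizations of the normal law by order statistics go back to Govindarajulu (1966).

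## 3 Problem Formulation

### 3.1 Demand Model with Reference Effects

Firms $i\in N=\{1,\dots,n\}$ post prices $p_i^t\in\mathcal P=[\underline p,\overline p]\subset(0,\infty)$ in periods $t\ge1$. Earlier prices are arbitrary points of $\mathcal P$, and $p_i^{\le t}=(p_i^t,p_i^{t-1},\dots)$ denotes the history. Consumers form finitely many segments $k$, whose masses $\pi_k$ sum to one. Utilities and expected revenues are

$$
u_{ik}^t=a_i-b_ip_i^t-\Psi_{ik}(p_i^{\le t}),\qquad
\Pi_i^t=p_i^t\sum_k\pi_k\,d_i(\mathbf u_k^t),\qquad b_i>0. \tag{1}
$$

**Assumption 1 (Demand).** Each $d_i:\mathbb R^n\to(0,1)$ is twice continuously differentiable, and $h_i:=\partial\log d_i/\partial u_i$ satisfies

$$
h_i>0,\qquad \partial h_i/\partial u_j\ge0\ \ (j\ne i),\qquad \textstyle\sum_{j\in N}\partial h_i/\partial u_j\le0 .
$$

**Assumption 2 (Reference effects).** There are $C_0>0$ and $\varrho\in(0,1)$ such that each $\Psi=\Psi_{ik}$, defined on sequences with $\sum_{l\ge0}\varrho^l|z_l|<\infty$, satisfies

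$$
\Psi(x\mathbf 1+\epsilon z)=\epsilon\Psi(z)\quad(x\in\mathbb R,\ \epsilon\ge0),\qquad
|\Psi(z)-\Psi(z')|\le C_0\sum_{l\ge0}\varrho^l|z_l-z'_l| .
$$

Both assumptions hold throughout, and Appendix A gives examples. Neither limits market shares or the strength of the reference effect.

We call the model of Guo et al. (2025) the *baseline model*. It has one segment, MNL demand $d_i=e^{u_i}/(1+\sum_je^{u_j})$, and $\Psi_i(p_i^{\le t})=\psi_i(p_i^t-r_i^t)$, where

$$
\psi_i(y)=c_i^-\max\{y,0\}-c_i^+\max\{-y,0\},\qquad r_i^{t+1}=\alpha r_i^t+(1-\alpha)p_i^t .
$$

Here $c_i^\pm>0$ and $\alpha\in[0,1)$. Product $i$ is loss-averse, loss-neutral or gain-seeking according as $c_i^--c_i^+$ is positive, zero or negative.

### 3.2 Equilibrium Notions

Fix an interval $\mathcal X=[\underline x,\overline x]$ in the interior of $\mathcal P$. Write $d_i[\mathbf p]$ and $h_i[\mathbf p]$ for the values at $u_j=a_j-b_jp_j$, $j\in N$. For $\boldsymbol\gamma\in\mathbb R^n$, let

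$$
G_i(\mathbf p;\boldsymbol\gamma)=1/p_i-(b_i+\gamma_i)\,h_i[\mathbf p].
$$

**Definition 1.** A point $\mathbf p\in\mathcal X^n$ is a *$\boldsymbol\gamma$-equilibrium* if, for every $i$, $G_i\le0$ when $p_i<\overline x$ and $G_i\ge0$ when $p_i>\underline x$.

**Proposition 1.** *Each $\boldsymbol\gamma$ has a unique $\boldsymbol\gamma$-equilibrium $\mathbf p^\star(\boldsymbol\gamma)$, and it is non-increasing in $\boldsymbol\gamma$. If $\mathbf p^\star(\boldsymbol\gamma)$ is interior, strictly lowering every $\gamma_i$ strictly raises every price.*

The point $\mathbf p^B=\mathbf p^\star(\mathbf 0)$ is the *Bertrand equilibrium*, that is, the Nash equilibrium in permanent prices.

In the baseline model, an SNE is a vector $\mathbf p$ that is a Nash equilibrium of the one-period game with reference price $\mathbf r=\mathbf p$. We take $\mathcal X^n$ to contain $\mathbf p^B$ and all SNEs in its interior. By Proposition 1 of Guo et al. (2025), the set of SNEs is empty if some product is gain-seeking, and otherwise equals

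$$
\mathcal S=\{\mathbf p^\star(\boldsymbol\gamma):c_i^+\le\gamma_i\le c_i^-\ \text{for all } i\}. \tag{2}
$$

In particular, every SNE lies below $\mathbf p^B$.

### 3.3 Information Structure and Test Protocols

Firm $i$ observes only its own realized revenue $R_i^t\in[0,\overline R]$. It learns through the following device.

**Definition 2.** A *test protocol* consists of a stationary, uniformly ergodic Markov chain $(Z^t)_{t\in\mathbb Z}$, a *perturbation* $\xi^t=\xi(Z^t)$ and a *weight* $\omega^t=\omega(Z^t)$. Both variables are sub-Gaussian, and $\mathbb E\,\omega^t=0$, $\mathbb E[\omega^t\xi^t]=1$.

The two moment conditions say that the protocol measures the slope of a memoryless linear response correctly. Two families are of particular interest.

- *Randomized trials with window $L\ge0$.* The $\xi^t$ are i.i.d., and $\omega^t=\sum_{l=0}^Ls(\xi^{t-l})$. Here $s$ is non-decreasing, $s(\xi)$ is sub-Gaussian, $\mathbb E\,s(\xi)=0$ and $\mathbb E[s(\xi)\xi]=1$. Each test is thus credited with the revenue of its own period and the next $L$ periods. An *A/B trial* has $\xi\in\{0,1\}$ with $\mathbb P(\xi=1)=q\in(0,1)$ and $s(\xi)=(\xi-q)/(q(1-q))$.
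- *Regression protocols.* Here $\omega^t=\xi^t$, so current revenue is regressed on the current perturbation. Serial dependence is allowed, as in switchbacks of random length or gradual markdowns.

Let $\mathcal F^t$ be generated by all protocol states up to period $t$ and all revenues before $t$. We assume $\mathbb E[R_i^t\mid\mathcal F^t]=\Pi_i^t$. The firms' chains are independent, and their transitions do not depend on revenues. Revenue noise may be correlated across firms.

## 4 Learning Algorithm and Convergence

**Algorithm 1: Gradient Ascent with Price Tests**

**Input:** for each firm, a base price $x_i^1\in\mathcal X$, a protocol, step-sizes $\eta_i^t$ and test sizes $\epsilon_i^t$.

In each period $t=1,2,\dots$, each firm $i$:

1. posts $p_i^t=\mathtt{Proj}_{\mathcal P}(x_i^t+\epsilon_i^t\xi_i^t)$;
2. observes $R_i^t$ and sets $D_i^t=\omega_i^tR_i^t/\epsilon_i^t$;
3. updates $x_i^{t+1}=\mathtt{Proj}_{\mathcal X}(x_i^t+\eta_i^tD_i^t)$.

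With a balanced A/B trial and $L=0$, this is the one-point method of Flaxman et al. (2005). Firms may use different schedules

$$
\eta_i^t=\eta_i\,t^{-\sigma_i}\log(t+1),\qquad \epsilon_i^t=\epsilon_i\,t^{-\delta_i},
$$

with arbitrary $\eta_i,\epsilon_i>0$ and $\sigma_i\le1$. We require

$$
\nu:=\min\Big\{\min_i\delta_i,\ \tfrac12\min_i\sigma_i-\max_i\delta_i\Big\}>0 .
$$

The choice $\sigma_i=1$, $\delta_i=1/4$ gives $\nu=1/4$. Define the *measured reference sensitivity* of firm $i$ by

$$
\gamma_i=\sum_k\pi_k\,\mathbb E\big[\omega_i^0\,\Psi_{ik}(\xi_i^0,\xi_i^{-1},\dots)\big]. \tag{3}
$$

It depends only on that firm's protocol and on how consumers remember its prices.

**Theorem 1 (Global convergence).** *Suppose all firms run Algorithm 1, and let $\boldsymbol\gamma$ be given by Eq. (3). There is a constant $C$ such that, for every initial condition and all large $T$,*

$$
\mathbb P\Big(\|\mathbf p^T-\mathbf p^\star(\boldsymbol\gamma)\|>C\,T^{-\nu}\log^3T\Big)\le T^{-2}.
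$$

*Hence $\mathbf p^T\to\mathbf p^\star(\boldsymbol\gamma)$ almost surely, and $\mathbb E\|\mathbf p^T-\mathbf p^\star(\boldsymbol\gamma)\|^2=\widetilde{\mathcal O}(T^{-2\nu})$.*

Thus the indeterminacy of the loss-averse market disappears. The gain-seeking market also settles, although its limit cannot be an SNE.

The proof, in Appendix C, has two ingredients. The tests dominate the short-run movement of the base price, so they decide on which side of the kink consumers are. After averaging over the tests, the firm farthest from $\mathbf p^\star(\boldsymbol\gamma)$ is always pushed toward it.

## 5 Equilibrium Selection in the Baseline Model

### 5.1 Randomized Trials

Let $m=1-\alpha^L$, with $m=0$ when $L=0$. This is the share of a test's effect on future reference prices that falls inside the window.

**Theorem 2 (Limits of randomized trials).** *An A/B trial that posts the higher price with probability $q$ has*

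$$
\gamma_i=q\,(c_i^+-m\,c_i^-)+(1-q)\,(c_i^--m\,c_i^+). \tag{4}
$$

*As $q$ ranges over $(0,1)$, Eq. (4) gives every value of $\gamma_i$ that any randomized trial with window $L$ can produce.*

For $L=0$ and a loss-averse product, these values fill the interval $(c_i^+,c_i^-)$. By Eq. (2), the frequency of discounts then selects the SNE. These trials also have no regret. Let $\text{D-Regret}_i(T)$ be the total revenue that firm $i$ loses up to period $T$ against the one-period best responses to $(\mathbf p_{-i}^t,\mathbf r^t)$.

**Theorem 3 (Exact SNE and no regret).** *Suppose no product is gain-seeking and all firms use trials with $L=0$. Then prices and reference prices converge almost surely to an SNE. Moreover, $\mathbb E[\text{D-Regret}_i(T)]$ is $\widetilde{\mathcal O}(T^{1-2\nu})$ if product $i$ is loss-neutral and $\mathcal O(T^{1-\delta_i})$ if it is loss-averse.*

This gives $\widetilde{\mathcal O}(\sqrt T)$ in loss-neutral markets, and any exponent above $1/2$ when all products are loss-averse.

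A firm that knows about post-promotion dips will use a long window. As $m\to1$, Eq. (4) becomes

$$
\gamma_i=(1-2q)(c_i^--c_i^+).
$$

With loss-averse consumers, firms that discount less than half of the time therefore end up *above* the Bertrand price.

**Example 1.** Take two firms with $b_i=1$, $c_i^+=1$, $c_i^-=2$ and $q=0.9$, in the limit $a_1=a_2\to\infty$ with a wide price range. The Bertrand price is $2$. With $L=0$ the limit price is $2/2.1$. With a long window it approaches $10$.

A small one-off test would not expose such a price as too high. Start from an interior limit in a loss-averse market and sum revenue over the window. To first order, a one-period cut of size $\epsilon$ changes this sum by $-\epsilon p_id_ih_i(\gamma_i-c_i^++mc_i^-)$. A one-period rise changes it by $-\epsilon p_id_ih_i(c_i^--mc_i^+-\gamma_i)$. Both changes are negative.

### 5.2 Regression Protocols

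Supracompetitive limits also arise without a window.

**Theorem 4 (Sharp bound for regression protocols).** *Every regression protocol satisfies*

$$
\gamma_i\ge-\frac{(c_i^--c_i^+)^2}{4(1+\alpha)(c_i^-+c_i^+)} .
$$

*If $c_i^+\ne c_i^-$, the right-hand side is the infimum over regression protocols.*

Under loss aversion, the nearly extremal tests are occasional discounts that are phased in and out gradually.

## 6 Strategic Choice and Regulation of Tests

### 6.1 The Protocol Game

Let demand be MNL and $n\ge2$. Each firm picks a protocol from a menu and receives its limiting revenue per period. By Theorem 1, the menu matters only through the set $\Gamma_i$ of sensitivities it produces. We assume

$$
\Gamma_i=[\underline\gamma_i,\overline\gamma_i],\qquad -b_i<\underline\gamma_i<0\le\overline\gamma_i,
$$

and take $\mathcal X$ wide enough that all resulting limits are interior. In the baseline model, A/B trials with a long window supply any such interval inside $(-|c_i^--c_i^+|,\,|c_i^--c_i^+|)$. A firm then chooses only how often to discount.

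**Theorem 5 (Equilibrium tests soften competition).**

*(i) The protocol game has a pure equilibrium. In every pure equilibrium, each firm has $\gamma_i<0$, and its price and revenue strictly exceed their Bertrand values.*

*(ii) Suppose $a_i=a$, $b_i=b$ and $\Gamma_i=[\underline\gamma,\overline\gamma]$ for all $i$. Then the pure equilibrium is unique, with $\gamma_i=\max\{\underline\gamma,\gamma^\circ\}$. The number $\gamma^\circ\in(-b/(n-1)^2,0)$ depends only on $(a,b,n)$.*

*(iii) At the symmetric profile $\gamma_i=\gamma^\circ$:*

- *If $n=2$ and $a\ge1$, total revenue exceeds $(a-2\log a-1)/b$. A cartel posting permanent prices earns at most $a/b$, and the Bertrand equilibrium yields less than $2/b$.*
- *If $n\ge3$, the price tends to $\frac{n-1}{(n-2)b}$ as $a\to\infty$. This is the limiting Bertrand price with $n-1$ firms.*

In the baseline model, A/B trials can implement $\gamma^\circ$ whenever $|c^--c^+|\ge b/(n-1)^2$. Reference effects lower prices when firms have an oracle. When firms design their own tests, asymmetric reference effects raise them.

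### 6.2 Trials That Keep Prices Competitive

We return to the general model. Call reference effects *monotone* if each $\Psi_{ik}$ is non-increasing in every past price. Call a trial *score-weighted* if $\xi$ has a density $f$ with $f(x)=\int_x^\infty s(y)f(y)\,dy$, so that $s=-f'/f$.

**Theorem 6 (Characterization of safe trials).** *Fix the law of $\xi$ and the function $s$.*

*(i) If the trial is score-weighted, then $0\le\gamma_i\le C_0\varrho^{L+1}/(1-\varrho)$ for all monotone reference effects and all $L$.*

*(ii) Otherwise there are integers $1\le j\le K$ such that $\gamma_i<0$ for all $L\ge K$ and $c>0$ under the loss-neutral, monotone rule*

$$
\Psi(z)=c\,\big(z_0-\text{the } j\text{-th smallest of } z_1,\dots,z_K\big).
$$

*In particular, case (ii) contains every trial with finitely many test prices. If $s$ is affine, case (i) holds exactly when $\xi$ is Gaussian.*

By Proposition 1, if all firms use Gaussian trials with affine $s$, limit prices never exceed $\mathbf p^B$ under monotone reference effects. Balancing an A/B trial is not enough. For example, if consumers use the median of the last three prices, then $q=1/2$ and $L\ge3$ give $\gamma_i=-c/2$.

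Theorem 6 concerns trials only. A switchback that discards every period in which consumers still remember a price change also has $\gamma_i=0$.

## 7 Conclusion

Markets with reference effects stabilize when firms learn from sales alone, and the design of the price tests determines the long-run price. Depending on that design, the outcome ranges from an SNE below the Bertrand price to nearly the cartel revenue.

Three questions remain open. We do not obtain vanishing regret with gain-seeking consumers. Our segments differ in memory and in their attitude to losses, but share $(a_i,b_i)$. Finally, the protocol game restricts firms to Algorithm 1, so its equilibria are not equilibria over all pricing policies.

---

The appendices are organized as follows. Appendix A discusses the assumptions, and Appendix B proves Proposition 1. Appendices C to H prove Theorems 1 to 6. Appendix I contains the supporting lemmas. The letter $C$ denotes constants that may change from line to line and do not depend on time or on the initial condition.

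## Appendix A Discussion on the Assumptions

For MNL, $h_i=1-d_i$. For nested logit with dissimilarity parameter $\lambda\in(0,1]$ and within-nest share $\hat d_i$, we have $h_i=1/\lambda-(1/\lambda-1)\hat d_i-d_i$. Both shares are non-increasing in a rival's utility and non-decreasing under a common rise of all utilities. Assumption 1 follows.

For independent probit, we use the log-concavity argument of Quint (2014). Let $f_j$ and $\Phi_j$ be the density and distribution function of shock $j$, and let $0$ index the outside option. Then

$$
d_i=\int f_i(w-u_i)\prod_{j\in N\cup\{0\},\,j\ne i}\Phi_j(w-u_j)\,dw .
$$

The integrand is log-supermodular, and integration preserves this property (Karlin and Rinott 1980). Hence $\partial h_i/\partial u_j\ge0$ for all $j\ne i$, including $j=0$. Shift invariance then gives $\sum_{j\in N}\partial h_i/\partial u_j=-\partial h_i/\partial u_0\le0$.

Assumption 2 holds for $\psi_i(p_i^t-r_i^t)$ when $r_i^t$ is an exponential average of past prices. It also holds when $r_i^t$ is the mean, minimum or any other order statistic of a finite window, or a convex combination of these rules.

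## Appendix B Proof of Proposition 1

Brouwer's theorem gives a fixed point of $\mathbf p\mapsto\mathtt{Proj}_{\mathcal X^n}(\mathbf p+G(\mathbf p;\boldsymbol\gamma))$, which is a $\boldsymbol\gamma$-equilibrium.

Let $\mathbf p$ and $\mathbf p'$ be equilibria for $\boldsymbol\gamma\ge\boldsymbol\gamma'$, and let $i$ maximize $z_i=b_i(p_i-p_i')$. Suppose $z_i>0$. Then $G_i(\mathbf p;\boldsymbol\gamma)\ge0\ge G_i(\mathbf p';\boldsymbol\gamma')$, which forces $b_i+\gamma_i'>0$. Lemma EC.1 gives $h_i[\mathbf p]\ge h_i[\mathbf p']$, so

$$
1/p_i\ge(b_i+\gamma_i)h_i[\mathbf p]\ge(b_i+\gamma_i')h_i[\mathbf p']\ge1/p_i' . \tag{B.1}
$$

This contradicts $z_i>0$. Hence $\mathbf p\le\mathbf p'$, which proves monotonicity and uniqueness.

Now suppose $\mathbf p$ is interior, every $\gamma'_j<\gamma_j$, and $z_i=0$. Then Eq. (B.1) holds with a strict middle inequality, again a contradiction. □

## Appendix C Proof of Theorem 1

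Write $\mathbf p^\star=\mathbf p^\star(\boldsymbol\gamma)$, and define

$$
F_i(\mathbf x)=x_i\,d_i[\mathbf x]\,G_i(\mathbf x;\boldsymbol\gamma),\qquad z_i=b_i(x_i-p_i^\star).
$$

**Part 1: the mean drift points inward.** We claim that there are $\theta\in(0,1)$ and $\mu>0$ such that, on $\mathcal X^n$,

$$
|z_i|\ge\theta\|\mathbf z\|_\infty\quad\Longrightarrow\quad \mathtt{sign}(z_i)\,b_iF_i(\mathbf x)\le-\mu|z_i| . \tag{C.1}
$$

Since $x_id_i[\mathbf x]$ is bounded away from zero, it suffices to show $\mathtt{sign}(z_i)G_i(\mathbf x)\le-|z_i|/(2b_i\overline x^2)$ when $z_i\neq0$.

If $b_i+\gamma_i\le0$, then $G_i\ge1/\overline x$ everywhere. Hence $p_i^\star=\overline x$ and $z_i<0$, and the inequality follows from $|z_i|\le b_i\overline x$.

If $b_i+\gamma_i>0$, Definition 1 gives $\mathtt{sign}(z_i)G_i(\mathbf p^\star)\le0$. Subtract this term and apply Lemma EC.1, exchanging the two points when $z_i<0$:

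$$
\mathtt{sign}(z_i)\,G_i(\mathbf x)\le-\frac{|z_i|}{b_i\overline x^2}+(b_i+\gamma_i)\,\overline H\,(1/\theta-1)\,|z_i| .
$$

Taking $\theta$ close to one proves Eq. (C.1).

**Part 2: one round of contraction.** Fix $Q>1$, to be chosen in Part 3. Work on the event of Lemma EC.2, with $\Delta=CT^{-\nu}\log^3T$. Suppose that $t_0\ge T/Q$, that $B\ge2\Delta/(\mu\theta)$, and that $\|\mathbf z^t\|_\infty\le B$ on $[t_0,T]$. We claim that, for $t\le T$,

$$
\min_i\sum_{t'=t_0}^{t-1}\eta_i^{t'}\ge\frac2{\mu\theta}\quad\Longrightarrow\quad\|\mathbf z^t\|_\infty\le\theta B+2\Delta . \tag{C.2}
$$

Suppose $z_i^t>\theta B$; the negative case is symmetric. Let $t_1\ge t_0$ be the smallest index such that $z_i^{t'}>\theta B$ throughout $[t_1,t]$. For $t_1\le t'<t$ we have $x_i^{t'+1}>\underline x$, so the projection does not raise the iterate. Eq. (C.1) and Lemma EC.2 give

$$
z_i^t\le z_i^{t_1}-(\mu\theta B-\Delta)\sum_{t'=t_1}^{t-1}\eta_i^{t'}+\Delta
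\le z_i^{t_1}-\frac{\mu\theta B}2\sum_{t'=t_1}^{t-1}\eta_i^{t'}+\Delta .
$$

If $t_1=t_0$, the right-hand side is at most $\Delta$. Otherwise $z_i^{t_1-1}\le\theta B$, so $z_i^{t_1}\le\theta B+\Delta$. In both cases Eq. (C.2) holds.

**Part 3: iteration.** Put

$$
B_j=\theta^j\max_ib_i\overline x+C_1\Delta,\qquad C_1=\max\{2/(1-\theta),\,2/(\mu\theta)\}.
$$

Then $\|\mathbf z^t\|_\infty\le B_0$ always, and $\theta B_j+2\Delta\le B_{j+1}$.

Let $J=\lceil\log T/\log(1/\theta)\rceil$. For $t\ge\sqrt T$ we have $\eta_i^t\ge c(\log T)/t$, where $c=\min_i\eta_i/2$. For large $T$, these lower bounds are at most one on $[T/Q,T)$ and sum there to at least $(c/2)\log Q\log T$. Choose the constant $Q$ so large that $[T/Q,T)$ splits into $J$ consecutive blocks, each with sum at least $2/(\mu\theta)$.

Applying Eq. (C.2) to each block gives $\|\mathbf z^T\|_\infty\le B_J=\mathcal O(1/T+\Delta)$. Since $|p_i^T-x_i^T|\le\Delta$, the probability bound follows. The Borel–Cantelli lemma and the boundedness of prices give the remaining claims. □

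## Appendix D Proof of Theorem 2

Drop the index $i$. Let $w_l=(1-\alpha)\alpha^{l-1}$ and $\rho=\sum_{l\ge1}w_l\xi^{-l}$. Then $\sum_{l=1}^Lw_l=m$ and

$$
\gamma=\sum_{l=0}^L\mathbb E\big[s(\xi^{-l})\,\psi(\xi^0-\rho)\big].
$$

Let $\xi^*$ be as in Lemma EC.3, independent of all $\xi^t$. Let $\rho_l$ be $\rho$ with $\xi^{-l}$ replaced by $\xi^*$. Apply the lemma to one coordinate at a time, omitting terms with $w_l=0$:

$$
\gamma=\mathbb E\,\psi'(\xi^*-\rho)-\sum_{l=1}^Lw_l\,\mathbb E\,\psi'(\xi^0-\rho_l). \tag{D.1}
$$

In an A/B trial, $\xi^*$ is uniform on $[0,1]$. Hence $\mathbb P(\xi^*<\rho)=\mathbb E\rho=q$, and the first term is $qc^++(1-q)c^-$. Also $0<\rho_l<1$ almost surely, so $\xi^0-\rho_l$ is positive exactly when $\xi^0=1$. Each remaining expectation is therefore $qc^-+(1-q)c^+$. This proves Eq. (4).

In a general trial, each expectation in Eq. (D.1) lies between $c^+$ and $c^-$. If $c^+=c^-$, this gives the value in Eq. (4). Otherwise, note that $\xi^*$ has positive density on the interior of the convex hull of the support of $\xi$, and that $\mathbb E\rho=\mathbb E\xi$ lies in this interior. Thus $0<\mathbb P(\xi^*<\rho)<1$, and the first expectation lies strictly between $c^+$ and $c^-$. It follows that $\gamma$ lies strictly between $c^+-mc^-$ and $c^--mc^+$. □

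## Appendix E Proof of Theorem 3

By Theorem 2, $\gamma_i=c_i^+=c_i^-$ for a loss-neutral product and $\gamma_i\in(c_i^+,c_i^-)$ for a loss-averse one. Theorem 1 and Eq. (2) then give convergence to an SNE $\mathbf p^\star$.

A union bound over the periods in $[t/2,t]$ shows that, with probability $1-\mathcal O(1/t)$,

$$
\|\mathbf p^t-\mathbf p^\star\|+\|\mathbf r^t-\mathbf p^\star\|=\widetilde{\mathcal O}(t^{-\nu}). \tag{E.1}
$$

The complementary events contribute $\mathcal O(\log T)$ to the expected regret, so we assume Eq. (E.1).

Let $\varphi(p)$ be the log-revenue of firm $i$ at price $p$, with $(\mathbf p_{-i}^t,\mathbf r^t)$ fixed. The function $\log d_i$ is concave and increasing in $u_i$, and $\psi_i$ is convex. Hence $\varphi$ is $\overline p^{-2}$-strongly concave. The regret in period $t$ is at most $\overline p\,(\max\varphi-\varphi(p_i^t))$.

**Case 1: loss-neutral.** The derivative $\varphi'(p_i^t)$ is a Lipschitz function of $(\mathbf p^t,\mathbf r^t)$ that vanishes at $(\mathbf p^\star,\mathbf p^\star)$. Therefore

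$$
\max\varphi-\varphi(p_i^t)\le\overline p^2\varphi'(p_i^t)^2/2=\widetilde{\mathcal O}(t^{-2\nu}).
$$

**Case 2: loss-averse.** The left and right derivatives of $\varphi$ at $r_i^t$ tend to $(\gamma_i-c_i^+)h_i[\mathbf p^\star]>0$ and $(\gamma_i-c_i^-)h_i[\mathbf p^\star]<0$. For large $t$, the best response is therefore $r_i^t$, and the regret is at most $C|p_i^t-r_i^t|$.

Since $\sigma_i>2\delta_i$, we have $\mathbb E|p_i^{t+1}-p_i^t|\le C(\epsilon_i^t+\eta_i^t/\epsilon_i^t)=\mathcal O(t^{-\delta_i})$. The recursion

$$
p_i^{t+1}-r_i^{t+1}=\alpha(p_i^t-r_i^t)+(p_i^{t+1}-p_i^t)
$$

then gives $\mathbb E|p_i^t-r_i^t|=\mathcal O(t^{-\delta_i})$.

Summing over $t$ completes both cases. □

## Appendix F Proof of Theorem 4

Drop the index $i$, and write $\psi(y)=\bar cy+\kappa|y|$ with $\bar c=(c^-+c^+)/2$ and $\kappa=(c^--c^+)/2$. Let $\rho^t$ be the exponential average of past perturbations and $y^t=\xi^t-\rho^t$.

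**Part 1: the bound.** Squaring $\rho^{t+1}=\rho^t+(1-\alpha)y^t$ gives

$$
\xi^ty^t=\frac{1+\alpha}2(y^t)^2+\frac{(\rho^{t+1})^2-(\rho^t)^2}{2(1-\alpha)} . \tag{F.1}
$$

The last term has mean zero by stationarity. Minimizing over $|y|$ pointwise,

$$
\gamma=\mathbb E\Big[\frac{(1+\alpha)\bar c}2\,y^2+\kappa\,\xi|y|\Big]\ge-\frac{\kappa^2}{2(1+\alpha)\bar c}\,\mathbb E\,\xi^2 . \tag{F.2}
$$

As $\mathbb E\xi^2=1$, this is the stated bound. The pointwise inequality is tight when $\kappa\xi\le0$ and $|y|=\vartheta|\xi|$, where $\vartheta=|\kappa|/((1+\alpha)\bar c)<1$.

**Part 2: sharpness.** Let $\kappa\ne0$, and put $A_\pm=\alpha+(1-\alpha)/(1\pm\vartheta)$, so that $0<A_+<1<A_-$. Define a deterministic pulse by

$$
\rho^t=-\mathtt{sign}(\kappa)\,(A_\pm)^t,\qquad z^t=\rho^t/(1\pm\vartheta),
$$

with the upper sign for $t\ge0$ and the lower sign for $t<0$. Then $\rho^{t+1}=\alpha\rho^t+(1-\alpha)z^t$, and the equality conditions hold at every $t$. Since Eq. (F.1) telescopes, the ratio $\sum_tz^t\psi(z^t-\rho^t)/\sum_t(z^t)^2$ equals the bound. The ratio is continuous in $z\in\ell^2\setminus\{0\}$, so a finitely supported pulse comes arbitrarily close.

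Repeat this finite pulse, separating copies by $M$ or $M+1$ zeros with equal probability. The resulting stationary process $X$ is a function of a finite, irreducible, aperiodic chain. Standardizing it gives a regression protocol with

$$
\gamma=\mathrm{Cov}\big(X^0,\Psi(X^{\le0})\big)\big/\mathrm{Var}(X^0).
$$

As $M\to\infty$, earlier pulses affect the current one by $\mathcal O(\alpha^M)$. Thus $M\,\mathbb E[X^0\Psi]$ and $M\,\mathbb E[(X^0)^2]$ tend to the numerator and denominator of the pulse's ratio. Both $\mathbb EX^0$ and $\mathbb E\Psi$ are $\mathcal O(1/M)$, so $\gamma$ tends to that ratio. □

## Appendix G Proof of Theorem 5

Put $v_j=b_jp_j$ and $\lambda_j=b_j/(b_j+\gamma_j)$. Let $d_0=e^\zeta$ be the no-purchase share. The limit prices satisfy

$$
v_j=\frac{\lambda_j}{1-d_j},\qquad \log d_j+\frac{\lambda_j}{1-d_j}=a_j+\zeta .
$$

The second equation defines $d_j=S_j(\zeta)\in(0,1)$. This function decreases in $\lambda_j$ and has derivative

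$$
\phi_j:=S_j'(\zeta)=\Big[\frac1{d_j}+\frac{\lambda_j}{(1-d_j)^2}\Big]^{-1}\in(0,d_j).
$$

The equation $e^\zeta+\sum_jS_j(\zeta)=1$ has a unique solution, which is continuous and strictly increasing in each $\lambda_j$. In particular, prices stay in a compact subset of $(0,\infty)^n$ over the menus, so a wide enough $\mathcal X$ exists.

**Part 1: best responses.** Fix $\boldsymbol\lambda_{-i}$, and let $A(\zeta)=e^\zeta+\sum_{j\ne i}S_j(\zeta)$. Then $d_i=1-A(\zeta)$ is continuous and strictly decreasing in $\lambda_i$, so we may treat $d_i$ as the firm's choice. Its scaled revenue is $b_i\Pi_i=d_i(a_i+\zeta-\log d_i)$. The first and second derivatives in $d_i$ are

$$
v_i-1-\frac{d_i}{A'},\qquad -\frac1{d_i}-\frac{2(A')^2+d_iA''}{(A')^3}. \tag{G.1}
$$

At fixed $\lambda_j$,

$$
\frac{\partial\phi_j}{\partial d_j}=\phi_j^2\Big[\frac1{d_j^2}-\frac{2\lambda_j}{(1-d_j)^3}\Big]\ge-\frac{2\phi_j}{1-d_j}.
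$$

Since $d_i\le1-d_j$, this yields $d_iA''\ge-2\sum_{j\ne i}\phi_j^2\ge-2(A')^2$. Revenue is therefore strictly concave in $d_i$, and hence strictly quasi-concave in $\gamma_i$. Best responses are single-valued and continuous, so Brouwer's theorem gives a pure equilibrium.

We also have $A'=d_0+\sum_{j\ne i}\phi_j<1-d_i$. If $\lambda_i\le1$, the first derivative in Eq. (G.1) is thus negative, and the firm gains by raising $\lambda_i$. Every equilibrium therefore has $\gamma_i<0$ for all $i$. Proposition 1 gives the price comparison.

For the revenue comparison, let firm $i$ deviate to $\lambda_i=1$. It then earns $b_i\Pi_i=S_i(\zeta)/(1-S_i(\zeta))$. Because its rivals have $\lambda_j>1$, the value of $\zeta$ exceeds its Bertrand value. This deviation beats the Bertrand revenue, and so does the equilibrium. Statement (i) follows.

**Part 2: equilibria of a symmetric market are symmetric.** Let $\Lambda=b/(b+\underline\gamma)$ be the largest available $\lambda$. Fix an equilibrium, and put $\Phi=d_0+\sum_{j\in N}\phi_j$. Holding $d_0$ fixed, set $d=d_0e^{a-v}$. For $v>1$ with $d<1$, define

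$$
\chi(v)=\phi+\frac d{v-1},\qquad \phi=\Big[\frac1d+\frac v{1-d}\Big]^{-1}.
$$

Part 1 shows that $v_i>\lambda_i>1$. By Eq. (G.1), $\chi(v_i)\ge\Phi$, with equality if $\lambda_i<\Lambda$.

Regard $\chi$ as a function of $d$, with $\mathrm dv/\mathrm dd=-1/d$. Using $\phi<(1-d)/v$,

$$
\frac{\mathrm d\chi}{\mathrm dd}=\phi^2\Big[\frac1{d^2}+\frac1{d(1-d)}-\frac v{(1-d)^2}\Big]+\frac1{v-1}+\frac1{(v-1)^2}>-\frac1v+\frac1{v-1}>0 .
$$

So $\chi$ is strictly decreasing in $v$. If $v_i<v_j$, then $\lambda_i=v_i(1-d_i)<\lambda_j\le\Lambda$. This gives $\chi(v_i)=\Phi\le\chi(v_j)$, a contradiction.

**Part 3: uniqueness.** At a common scaled price $v$, we have $d_0=1/(1+ne^{a-v})$ and $d=(1-d_0)/n$. The corresponding $\lambda=v(1-d)$ increases in $v$. Define

$$
g=\frac{vd}{1-d+vd},\qquad \mathcal H(v)=vd_0+(n-1)g .
$$

Direct substitution gives $\phi=d(1-g)$ and $(v-1)\phi=g-d$. Hence $(v-1)A'-d=\mathcal H(v)-1$. By Part 1, a symmetric profile with $1<\lambda\le\Lambda$ is an equilibrium exactly when $\mathcal H(v)=1$, or when $\mathcal H(v)<1$ and $\lambda=\Lambda$.

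Along symmetric profiles, $d_0'=nd\,d_0$ and $d'=-d\,d_0$. For $v\ge1$,

$$
g'=g(1-g)\Big[\frac1v-\frac{d_0}{1-d}\Big]\ge-\frac{vd\,d_0}{(1-d+vd)^2}\ge-vd\,d_0 .
$$

Therefore $\mathcal H'\ge d_0+vd\,d_0>0$. Since $\mathcal H(1)=1-d<1$ and $\mathcal H(v)\to\infty$, the equation $\mathcal H=1$ has a unique root $v^\circ>1$. Define $\gamma^\circ$ by $1+\gamma^\circ/b=1/(v^\circ(1-d))$. The unique equilibrium is then $\gamma_i=\max\{\underline\gamma,\gamma^\circ\}$.

At $v^\circ$, put $w=(n-1)dg$. Then $A'=1-d-w$ and $v^\circ=1+d/A'$, which give

$$
-\frac{\gamma^\circ}b=\frac d{1-d}\cdot\frac w{1-w}.
$$

The equation $\mathcal H=1$ implies $0<w<d<1/n$. Hence $0<-\gamma^\circ/b<1/(n-1)^2$, proving (ii).

**Part 4: price levels.** Let $n=2$ and $v=v^\circ$. Since $d<1/2$,

$$
1>vd_0=1-g>\frac1{1+v}>\frac1{2v}.
$$

Together with $d_0<e^{v-a}/2$, this gives $v>a-2\log v$, and hence $v>a-2\log a$. Scaled total revenue is $v(1-d_0)>v-1$, as claimed.

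At any permanent prices, $\sum_iv_id_i\le a$ is equivalent to $\sum_i(v_i-a)e^{a-v_i}\le a$, and the last sum is at most $2/e$. At the Bertrand equilibrium, $v=1/(1-d)<2$.

For $n\ge3$, $\mathcal H(v)\to(n-1)v/(n-1+v)$ pointwise as $a\to\infty$. By monotonicity, $v^\circ\to(n-1)/(n-2)$. With $n-1$ firms, the Bertrand condition $v=1/(1-d)$ has the same limit. □

## Appendix H Proof of Theorem 6

Let $\xi^*$ be as in Lemma EC.3. The trial is score-weighted exactly when $\xi^*$ and $\xi$ have the same law.

**Part 1.** Suppose the laws agree. Fix a segment, and condition on the perturbations older than $L$ periods. As a function of its first $L+1$ arguments, $\Psi$ is Lipschitz and hence differentiable almost everywhere. These arguments have a joint density. Lemma EC.3 gives

$$
\mathbb E[\omega^0\Psi]=\mathbb E\sum_{l=0}^L\frac{\partial\Psi}{\partial z_l}.
$$

The sum is the derivative of $\Psi$ when $z_0,\dots,z_L$ rise together. By Assumption 2, this change has the same effect as lowering all of $z_{L+1},z_{L+2},\dots$ together. Monotonicity and the Lipschitz bound place the derivative in $[0,C_0\varrho^{L+1}/(1-\varrho)]$. Averaging over segments proves (i).

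**Part 2.** As a function of one argument, the $j$-th smallest of $K$ numbers has derivative one when exactly $j-1$ of the others lie below that argument. Its derivative is zero otherwise, apart from finitely many points. For $L\ge K$, Lemma EC.3 therefore gives

$$
\gamma_i=c\,(1-KP_{j,K}),
$$

where $P_{j,K}$ is the probability that exactly $j-1$ of $K-1$ independent copies of $\xi$ lie below $\xi^*$. Ties have probability zero because $\xi^*$ has a density.

Suppose $\gamma_i\ge0$ for all $j$ and $K$. Since $\sum_{j=1}^KP_{j,K}=1$, every $P_{j,K}$ equals $1/K$. Let $\Phi$ be the distribution function of $\xi$. Taking $j=K$ gives $\mathbb E[\Phi(\xi^*)^{K-1}]=1/K$ for all $K$, so $\Phi(\xi^*)$ is uniform on $[0,1]$. For every $x$,

$$
\Phi(x)=\mathbb P\big(\Phi(\xi^*)<\Phi(x)\big)\le\mathbb P(\xi^*\le x)\le\mathbb P\big(\Phi(\xi^*)\le\Phi(x)\big)=\Phi(x).
$$

The trial is thus score-weighted, which proves (ii).

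Finally, a finitely supported law has no density, and for affine $s$ the equation $f'=-sf$ has only a Gaussian density as its solution. □

## Appendix I Supporting Lemmas

### I.1 Lemma EC.1

**Lemma EC.1.** *There is a constant $\overline H$ with the following property. If $\mathbf x,\mathbf x'\in\mathcal X^n$, $z_j=b_j(x_j-x_j')$ and $z_i\ge0$, then*

$$
h_i[\mathbf x]-h_i[\mathbf x']\ge-\overline H\,\big(\max_jz_j-z_i\big).
$$

*Proof of Lemma EC.1.* Let $H_{ij}$ be the average of $\partial h_i/\partial u_j$ on the segment between the two utility vectors. Then

$$
h_i[\mathbf x]-h_i[\mathbf x']=-z_i\sum_jH_{ij}-\sum_{j\ne i}H_{ij}(z_j-z_i).
$$

By Assumption 1, the first term is non-negative. For $j\ne i$, the $H_{ij}$ are non-negative and uniformly bounded. □

### I.2 Lemma EC.2

**Lemma EC.2 (Averaging).** *Let $F_i$ be as in Appendix C, and fix $Q>1$. There is a constant $C$ such that, for large $T$ and $\Delta=CT^{-\nu}\log^3T$, the following holds with probability at least $1-T^{-2}$. For all $i$ and all $T/Q\le t_1\le t_2\le T$,*

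$$
b_i\Big|\sum_{t=t_1}^{t_2}\eta_i^t\big(D_i^t-F_i(\mathbf x^t)\big)\Big|\le\Delta\Big(1+\sum_{t=t_1}^{t_2}\eta_i^t\Big).
$$

*Moreover, $b_i|x_i^{t+1}-x_i^t|\le\Delta$ and $|p_i^t-x_i^t|\le\Delta$ on $[T/Q,T]$.*

*Proof of Lemma EC.2.* Let $\ell=\log T$. Choose an integer $\tau=\mathcal O(\ell)$ such that $\varrho^\tau\le T^{-3}$ and such that, from any state, each chain is within $T^{-3}$ of stationarity in total variation after $\tau$ steps. For all $i,j$ and all $t,t'\in I=[T/(2Q),T]$,

$$
\epsilon_j^t\le CT^{-\nu},\qquad \frac1{\epsilon_j^t}\le C\sqrt T,\qquad \frac{\eta_j^t}{\epsilon_j^t\,\epsilon_i^{t'}}\le C\ell\,T^{-2\nu}. \tag{I.1}
$$

Let $\tilde\xi$ and $\tilde\omega$ be the perturbations and weights clipped to $[-\ell,\ell]$. Let $\mathcal E$ be the event that no clipping occurs on $I$. Sub-Gaussian tails give $\mathbb P(\mathcal E^c)\le T^{-2}/2$ for large $T$. On $\mathcal E$ and for $t\in I$, the projection onto $\mathcal P$ is inactive and $|x_j^{t+1}-x_j^t|\le C\ell\eta_j^t/\epsilon_j^t$. With Eq. (I.1), this proves the last two claims.

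Below, $t\in[T/Q,T]$, so that $t-2\tau\in I$ for large $T$.

**Step 1: freezing the base prices.** Put $\xi_j^{[t]}=(\tilde\xi_j^t,\dots,\tilde\xi_j^{t-\tau},0,0,\dots)$. For $\mathbf y\in\mathcal X^n$, let $\widehat\Pi_i^t(\mathbf y)$ be the revenue in Eq. (1) when each firm $j$ has history $y_j\mathbf 1+\epsilon_j^t\xi_j^{[t]}$. Define

$$
\widetilde D_i^t=\tilde\omega_i^t\big[R_i^t-\Pi_i^t+\widehat\Pi_i^t(\mathbf x^{t-2\tau})\big]\big/\epsilon_i^t .
$$

On $\mathcal E$, the first $\tau+1$ entries of the true and frozen histories of firm $j$ differ by at most $C\tau\ell\,(\eta_j^T/\epsilon_j^T+1/T)$. Older entries change revenue by at most $C\varrho^\tau$. Since $1/T\le C\eta_j^T/\epsilon_j^T$, Assumption 2 and Eq. (I.1) give

$$
|D_i^t-\widetilde D_i^t|+|F_i(\mathbf x^t)-F_i(\mathbf x^{t-2\tau})|\le C\ell^4T^{-2\nu}\le CT^{-\nu}\quad\text{on }\mathcal E. \tag{I.2}
$$

**Step 2: the frozen mean.** In $\widehat\Pi_i^t(\mathbf y)$, the utility of product $j$ in segment $k$ is

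$$
a_j-b_jy_j-\epsilon_j^t\big(b_j\tilde\xi_j^t+\Psi_{jk}(\xi_j^{[t]})\big).
$$

The term in parentheses is $\mathcal O(\ell)$. Let $\widehat\Pi^\circ$ be the same revenue with $\epsilon_i^t$ alone set to zero. The mean value theorem in that parameter gives, uniformly in $\mathbf y$,

$$
\frac{\widehat\Pi_i^t(\mathbf y)-\widehat\Pi^\circ}{\epsilon_i^t}
=d_i[\mathbf y]\Big\{\tilde\xi_i^t-y_ih_i[\mathbf y]\Big(b_i\tilde\xi_i^t+\sum_k\pi_k\Psi_{ik}(\xi_i^{[t]})\Big)\Big\}+\mathcal O(\ell^2T^{-\nu}).
$$

The bounded variable $\widehat\Pi^\circ$ depends only on the rivals' chains, so it is independent of $\tilde\omega_i^t$. Clipping and truncation change each of $\mathbb E\omega_i^t=0$, $\mathbb E[\omega_i^t\xi_i^t]=1$ and Eq. (3) by $\mathcal O(T^{-2})$. Multiplying by $\tilde\omega_i^t$ and taking expectations therefore yields

$$
\mathbb E\big[\tilde\omega_i^t\,\widehat\Pi_i^t(\mathbf y)\big]\big/\epsilon_i^t=F_i(\mathbf y)+\mathcal O(\ell^3T^{-\nu}).
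$$

Given $\mathcal F^{t-2\tau}$, the vector $\mathbf x^{t-2\tau}$ is fixed, and the joint law of the chains on $[t-\tau,t]$ is within $nT^{-3}$ of the stationary law. Also $\mathbb E[\tilde\omega_i^t(R_i^t-\Pi_i^t)\mid\mathcal F^t]=0$. Consequently,

$$
\big|\mathbb E[\widetilde D_i^t\mid\mathcal F^{t-2\tau}]-F_i(\mathbf x^{t-2\tau})\big|\le C\ell^3T^{-\nu}. \tag{I.3}
$$

**Step 3: fluctuations.** Let $M_i^t=\widetilde D_i^t-\mathbb E[\widetilde D_i^t\mid\mathcal F^{t-2\tau}]$. This variable is $\mathcal F^{t+1}$-measurable and bounded by $C\ell/\epsilon_i^t$. Along each residue class modulo $2\tau+1$, it is a martingale difference sequence.

Apply Azuma's inequality to each class, take a union bound over firms, classes and intervals, and add the classes using the Cauchy–Schwarz inequality. With probability at least $1-T^{-2}/2$,

$$
\Big|\sum_{t=t_1}^{t_2}\eta_i^tM_i^t\Big|
\le C\sqrt{\tau\ell}\,\Big(\sum_{t=t_1}^{t_2}\big(\ell\eta_i^t/\epsilon_i^t\big)^2\Big)^{1/2}
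\le C\ell^3T^{-\nu}\Big(\sum_{t=t_1}^{t_2}\eta_i^t\Big)^{1/2},
$$

where the last step uses Eq. (I.1). Combining this with Eqs. (I.2) and (I.3) proves the lemma. □

### I.3 Lemma EC.3

For affine $s$, the following is the zero-bias transformation of Goldstein and Reinert (1997).

**Lemma EC.3.** *In a randomized trial, $f^*(x)=\mathbb E[s(\xi)\mathbb 1\{\xi>x\}]$ is a probability density. It is positive wherever $0<\mathbb P(\xi>x)<1$. If $\xi^*$ has this density, then $\mathbb E[s(\xi)\varphi(\xi)]=\mathbb E\,\varphi'(\xi^*)$ for every Lipschitz $\varphi$.*

*Proof of Lemma EC.3.* With an independent copy $\xi'$ of $\xi$,

$$
f^*(x)=\mathbb E\big[(s(\xi)-s(\xi'))\,\mathbb 1\{\xi'\le x<\xi\}\big]\ge0 .
$$

If this vanished at a point with $0<\mathbb P(\xi>x)<1$, then $s(\xi)$ would be almost surely constant. That contradicts the moment conditions.

Next, multiply the identity

$$
\varphi(\xi)-\varphi(0)=\int\varphi'(x)\big(\mathbb 1\{\xi>x\}-\mathbb 1\{0>x\}\big)\,dx
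$$

by $s(\xi)$ and take expectations. Fubini's theorem gives $\mathbb E[s(\xi)\varphi(\xi)]=\int\varphi'f^*$. Choosing $\varphi(x)=x$ shows that $\int f^*=1$. □
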